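# ODE PARAMETER IDENTIFICATION: A QUADRATIC ORDER BARRIER FOR SLIDING-WINDOW LOSSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Integral matching fits the parameters of an Ordinary Differential Equation (ODE) by minimizing squared collocation residuals on randomly placed windows of length $h$, with $K$ evaluations of the vector field per window. Its accuracy has been attributed to the order $2K-1$ of Radau collocation. We determine how accurate a loss with this budget can be on noiseless, fully observed, persistently exciting trajectories over long horizons. Among all sums of squares of consistent linear residuals, the best order in $h$ of the parameter error is exactly $2K(K-1)$, for every $K\ge3$. The collocation residuals themselves reach order at least $\lfloor (K+3)^2/4\rfloor-3$, with partly clustered nodes and a positive definite weight matrix. The unweighted Radau loss has order only $K$ when $K\ge3$ and $2K-1$ is prime, which includes its default value $K=30$.

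## 1 INTRODUCTION

Parameters of ODE models are often estimated without solving the equation, by penalizing the residuals of a discretization along the data. The paper *ODE Parameter Identification: An Integral Matching Approach*, cited below as [IM], does so with Legendre-Gauss-Radau (LGR) collocation on random overlapping windows. Since no $K$-stage Runge-Kutta method has order above $2K$, its discretization may appear nearly optimal. We show that identification has a much higher barrier than integration.

### 1.1 PROBLEM STATEMENT

Let $\mathbf x$ solve $\dot{\mathbf x}=f(\mathbf x,\Theta^*)$. As in [IM], a window $[a,a+h]$ has nodes $0=\tau_0<\tau_1<\dots<\tau_K\le1$. The state is read at all nodes, and $f$ is evaluated at the last $K$. A **window loss** is

$$\ell_a(\Theta)=\sum_r\Big\|\sum_{j=0}^K\alpha_{rj}\,\mathbf x(a+h\tau_j)-h\sum_{j=1}^K\beta_{rj}\,f(\mathbf x(a+h\tau_j),\Theta)\Big\|^2, \tag{1}$$

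where $\alpha,\beta$ are fixed real matrices with any finite number of rows. Let $\mathcal P_q$ denote the real polynomials of degree at most $q$. We require the residuals to be consistent: for some $q\ge1$, every functional

$$d_r[y]=\sum_{j=0}^K\alpha_{rj}y(\tau_j)-\sum_{j=1}^K\beta_{rj}y'(\tau_j)$$

vanishes on $\mathcal P_q$. We also require $\beta\mathbf 1\ne0$, so that the loss detects a constant error in $f$.

Training on uniformly drawn windows is stochastic gradient descent on

$$L(\Theta)=\frac1{Th^2}\int_0^T\ell_a(\Theta)\,da. \tag{2}$$

We ask for the largest $p$ such that some window loss has parameter error $O(h^p)$ in the limit $T\to\infty$.

**Note:** The values at the nodes are exact, as in Theorem 3.1 of [IM]. The error studied here is the discretization bias that remains however long the trajectory is.

### 1.2 CONTRIBUTIONS

1. **Exact barrier:** For $K\ge3$, every window loss has order at most $2K(K-1)$, and some window loss attains it (Theorem 3.2).

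2. **Quadratic order from collocation:** Changing only the nodes and the norm in the loss of [IM] gives order at least $\lfloor (K+3)^2/4\rfloor-3$ (Theorem 4.2). This exceeds $2K$ for all $K\ge4$.

3. **The original loss:** The loss of [IM] has order exactly $K$ when $K\ge3$ and $2K-1$ is prime. Explicit weights give order at least $2K-1$ on any nodes (Proposition 4.1).

4. **Uniform sampling:** For $K$ divisible by $4$, an explicit loss on $K$ points of a uniform grid has order $K^2/2$ and polynomially bounded coefficients (Proposition 5.1).

**Plan:** Section 2 reviews earlier work. Section 3 proves the barrier, Section 4 treats collocation losses, and Section 5 treats uniform grids. Section 6 lists what remains open.

## 2 BACKGROUND AND RELATED WORK

**Direct approaches** fit the output of a numerical solver to the data. Zhu et al. (2022) describe the learned vector field by an inverse modified equation, whose error has the order of the solver. Krishnapriyan et al. (2022) compute this error for linear equations.

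**Surrogate methods** go back to Varah (1982). Dattner and Klaassen (2015) study the statistical error of integral estimators, and Quaglino et al. (2020) minimize spectral collocation residuals. The closest results to ours are those of Keller and Du (2021) and Du et al. (2022), who bound the identification error of linear multistep residuals by the order of the formula. These analyses use one formula per window. With the data available in (1), one formula cannot exceed order $2K-1$ (Section 3.2). Weak formulations (Messenger and Bortz, 2022) use a different limit, in which the number of evaluations per test function grows.

**Ideas used here:** Galerkin methods on uniform meshes can act as difference schemes of unexpectedly high order (Thomée and Wendroff, 1974), and our two-node example is of this kind. The count of order $K^2$ differences among $K$ positions underlies sparse antenna arrays (Moffet, 1968). Section 5 borrows the nested array of Pal and Vaidyanathan (2010). The Hermite formula in Section 3.3 is classical, and on a uniform grid it is the multistep formula of maximal order (Dahlquist, 1956). Our task is to obtain such formulas from a sum of squares of consistent residuals, which imposes a positivity constraint.

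Table 1: Identification order with $K\ge3$ evaluations of $f$ per window.

| LOSS | ORDER | $K=30$ |
|---|---|---|
| Unweighted LGR loss of [IM] | $K$, if $2K-1$ is prime | 30 |
| Any single residual | at most $2K-1$ | $\le59$ |
| Weighted collocation, suitable nodes | at least $\lfloor (K+3)^2/4\rfloor-3$ | $\ge269$ |
| Best window loss | exactly $2K(K-1)$ | 1740 |

### 2.1 COLLOCATION METHODS

Put $\pi(t)=\prod_{j=1}^K(t-\tau_j)$ and $\omega(t)=t\pi(t)$. Let $Iy\in\mathcal P_K$ interpolate $y$ at $\tau_0,\dots,\tau_K$. In divided differences, $y(t)-Iy(t)=\omega(t)\,y[\tau_0,\dots,\tau_K,t]$. Hence

$$\delta_j[y]:=(Iy)'(\tau_j)-y'(\tau_j)=-\omega'(\tau_j)\,y[\tau_0,\dots,\tau_K,\tau_j],\qquad 1\le j\le K. \tag{3}$$

Let $A$ be the invertible integration matrix, defined by $\int_0^{\tau_j}P=\sum_kA_{jk}P(\tau_k)$ for $P\in\mathcal P_{K-1}$. The residuals of [IM] are

$$y(\tau_j)-y(0)-\sum_kA_{jk}y'(\tau_k)=(A\delta[y])_j,$$

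measured in the Euclidean norm. A **weighted collocation loss** measures them in the norm given by a matrix $W\succ0$. Equivalently, it measures $\delta$ in the norm given by $G=A^TWA$, and every $G\succ0$ arises in this way. These are window losses with $q=K$.

## 3 OPTIMAL ORDER OF WINDOW LOSSES

### 3.1 THEORETICAL FOUNDATIONS

Set $C=\beta^T\alpha$ and $G=\beta^T\beta$. The **averaged defect** of (1) is the functional

$$\mathcal N[y]=\sum_{r}\sum_{k=1}^K\beta_{rk}\,d_r[y(\cdot-\tau_k)]=\sum_{k=1}^K\Big(\sum_{j=0}^KC_{kj}\,y(\tau_j-\tau_k)-\sum_{j=1}^KG_{kj}\,y'(\tau_j-\tau_k)\Big). \tag{4}$$

The **order** of the loss is the largest $p$ such that $\mathcal N$ vanishes on $\mathcal P_p$. It is finite by Section 3.3.1. The next result shows that it is the order of the parameter error.

**Theorem 3.1.** *Consider a window loss of order $p$ whose residuals vanish on $\mathcal P_q$.*

*i) Let $f$ be smooth, let $\mathbf x$ be a bounded solution on $[0,\infty)$, and put $J(t)=\partial_\Theta f(\mathbf x(t),\Theta^*)$. Assume persistent excitation: $T^{-1}\int_0^TJ^TJ\,dt\succeq\mu\,\mathrm{Id}$ for some $\mu>0$ and all $T\ge T_0\ge1$. There is a closed ball centered at $\Theta^*$ on which, for all small $h$ and all $T\ge T_0$, $L$ has a unique minimizer $\hat\Theta$. Uniformly in $T$,*

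$$\|\hat\Theta-\Theta^*\|=O\big(h^p+h^{q+1}/T\big). \tag{5}$$

*ii) For the planar system $\dot x=\Theta x$, with $x,\Theta\in\mathbb C$ and $x(t)=e^{it}$, the minimizer satisfies $|\hat\Theta-i|\sim c\,h^p$ as $h\to0$, where $c>0$ does not depend on $T$.*

*Proof.* i) All derivatives of $\mathbf x$ are bounded. Let $\rho_r(a,\Theta)$ be the $r$th residual in (1), divided by $h$. By consistency,

$$\rho_r(a,\Theta)=(\beta\mathbf 1)_r\big(f(\mathbf x(a),\Theta^*)-f(\mathbf x(a),\Theta)\big)+O(h),$$

uniformly in $a$ and locally in $C^2$ with respect to $\Theta$. Thus

$$\nabla^2L(\Theta)=\frac{2\|\beta\mathbf 1\|^2}{T}\int_0^TJ^TJ\,dt+O(h+\|\Theta-\Theta^*\|).$$

So $L$ is uniformly strongly convex on a fixed ball, and $\|\hat\Theta-\Theta^*\|=O(\|\nabla L(\Theta^*)\|)$.

Put $e_k(a)=\sum_r\beta_{rk}\rho_r(a,\Theta^*)$, which is $O(h^q)$ by Taylor's formula. Then

$$\nabla L(\Theta^*)=-\frac2T\sum_k\int_0^TJ(a+h\tau_k)^Te_k(a)\,da.$$

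Substitute $t=a+h\tau_k$ in the $k$th integral and restrict it to $t\in[h,T]$. The restriction changes the gradient by $O(h^{q+1}/T)$. The remaining integrand is

$$J(t)^T\sum_ke_k(t-h\tau_k)=h^{-1}J(t)^T\,\mathcal N[\mathbf x(t+h\,\cdot)]=O(h^p).$$

ii) Put $z=ih$, $u_r(z)=\sum_j\alpha_{rj}e^{z\tau_j}$ and $v_r(z)=\sum_j\beta_{rj}e^{z\tau_j}$. Then $\ell_a(\Theta)=\|u(z)-h\Theta v(z)\|^2$ for every $a$. Since $\overline{v_r(z)}=v_r(-z)$,

$$\hat\Theta-i=\frac{\sum_rv_r(-z)\big(u_r(z)-zv_r(z)\big)}{h\|v(z)\|^2}=\frac{\mathcal N[e^{z\,\cdot}]}{h\|v(z)\|^2}.$$

The numerator has a zero of order exactly $p+1$ at $z=0$, and $v(0)=\beta\mathbf 1\neq0$. $\square$

The boundary term in (5) can also be removed on a fixed horizon. Take $\chi\in C_c^\infty(0,T)$ with $\int\chi^2J^TJ\succ0$. Replace $\mathbf x$ and $f$ in (1) by $\chi\mathbf x$ and $\dot\chi\mathbf x+\chi f$, and integrate over all $a\in\mathbb R$. The substitution in the proof is then exact, so the error is $O(h^p)$.

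### 3.2 QUALITATIVE DISCUSSION

Suppose that (1) has a single residual $d$. Since $\beta\mathbf 1\ne0$, formula (4) shows that the order equals the degree of exactness of $d$. This is at most $2K-1$, because $d$ does not vanish on $t\pi(t)^2/(t-\tau_k)$ when $\beta_{1k}\ne0$.

With several residuals, errors from different windows can cancel. For example, take two observations a time $h$ apart and add a penalty to the trapezoidal loss:

$$\Big\|\mathbf x_2-\mathbf x_1-\frac h2(f_1+f_2)\Big\|^2+\frac{h^2}{12}\|f_2-f_1\|^2.$$

The two residuals are exact only to degrees $2$ and $1$. Yet

$$\mathcal N[y]=\tfrac12\big(y(1)-y(-1)\big)-\tfrac16\big(y'(-1)+4y'(0)+y'(1)\big)$$

is Simpson's rule, of order $4$. In general, (4) is a formula on the *differences* of the nodes, and there can be about $K^2$ of them.

When a loss does not use $\tau_0$, we may describe it on any $K$ distinct real nodes. An affine change of variable, with $\alpha$ rescaled, moves them into $(0,1]$ and preserves the order.

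### 3.3 THEORETICAL GUARANTEES

**Theorem 3.2.** *For every $K\ge3$, the maximal order of a window loss is $2K(K-1)$.*

In both parts of the proof we use

$$Z=\{\tau_j-\tau_k:1\le j,k\le K\},\qquad \Omega(t)=\prod_{z\in Z}(t-z).$$

The set $Z$ is symmetric, contains $0$, and has at most $K(K-1)+1$ elements. In particular, $\Omega$ is odd.

#### 3.3.1 The upper bound

Collect equal differences in (4):

$$\mathcal N[y]=\sum_{z\in Y}c(z)y(z)-\sum_{z\in Z}g(z)y'(z),\qquad Y=Z\cup\{-\tau_1,\dots,-\tau_K\}.$$

Extend $c$ by zero. Since $G$ is symmetric, $g$ is even. Moreover $g(0)=\operatorname{tr}G>0$.

The polynomial $y=t^{-1}\Omega(t)^2\prod_k(t+\tau_k)$ vanishes on $Y$, and its derivative vanishes on $Z$ except at $0$. Thus $\mathcal N[y]\ne0$, and

$$p\le2|Z|+K-2. \tag{6}$$

If $p\le K^2+K-1$, then $p\le2K(K-1)$ because $K\ge3$. So assume $p\ge K(K+1)$.

For an even polynomial $y$, the sum involving $g$ vanishes. The elements of $Y$ have at most $K(K+1)/2+1$ distinct absolute values. Even polynomials of degree at most $K(K+1)$ take arbitrary values at these points, and $\mathcal N$ annihilates them all. Hence $c(-z)=-c(z)$ for every $z$.

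If $c(-\tau_k)\ne0$, it follows that $\tau_k\in Y$. Since $\tau_k>0$, it lies in $Z$, and then so does $-\tau_k$. Therefore $c$ is supported on $Z$. Testing with $\Omega(t)^2/t$ gives

$$\mathcal N[\Omega^2/t]=-g(0)\,\Omega'(0)^2\ne0,$$

so $p\le2|Z|-2\le2K(K-1)$. $\square$

By (6), quadratic order requires quadratically many distinct differences. Equally spaced nodes allow only $p=O(K)$.

#### 3.3.2 A loss attaining the bound

Call $\tau_1,\dots,\tau_K$ a *Sidon set* if the differences $\tau_j-\tau_k$ with $j\ne k$ are all distinct. Then $m:=|Z|=K(K-1)+1$. Define $g$ and $c$ on $Z$ by the Hermite formula

$$\mathcal H[y]=\sum_{z\in Z}\operatorname*{Res}_{\zeta=z}\frac{y(\zeta)}{\Omega(\zeta)^2}=\sum_{z\in Z}\big(g(z)y'(z)-c(z)y(z)\big).$$

Here $g(z)=\Omega'(z)^{-2}$ is even. Integration over a large circle shows that $\mathcal H$ vanishes on $\mathcal P_{2m-2}$.

For $j\ne k$ in $\{1,\dots,K\}$, put

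$$G_{kj}=g(\tau_j-\tau_k),\qquad C_{kj}=c(\tau_j-\tau_k).$$

Set $C_{k0}=0$ and $C_{kk}=-\sum_{j\ne k}C_{kj}$, and define

$$G_{kk}=\sum_{j\ne k}\big((\tau_j-\tau_k)C_{kj}-G_{kj}\big)=-\sum_{j\ne k}\ \operatorname*{Res}_{\zeta=\tau_j-\tau_k}\frac{\zeta}{\Omega(\zeta)^2}. \tag{7}$$

These diagonal entries make each functional

$$y\mapsto\sum_jC_{kj}y(\tau_j)-\sum_jG_{kj}y'(\tau_j) \tag{8}$$

vanish on $\mathcal P_1$. The identities $\mathcal H[1]=\mathcal H[t]=0$ give $\sum_kC_{kk}=c(0)$ and $\sum_kG_{kk}=g(0)$. So the right side of (4) equals $-\mathcal H[y]$.

To obtain a sum of squares, we need the symmetric matrix $G$ to be positive. This depends on the nodes.

**Lemma 3.3.** *For every $K\ge2$ there is a Sidon set of $K$ real nodes for which $G\succ0$.*

The proof is in Appendix A. For these nodes, take $\beta=G^{1/2}$ and $\alpha=G^{-1/2}C$. The residuals are linear combinations of the functionals (8), so they are consistent. Also $\beta\mathbf 1\ne0$, since $\beta$ is invertible. This window loss has averaged defect $-\mathcal H$, and hence order $2m-2=2K(K-1)$. $\square$

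## 4 COLLOCATION LOSSES

The preceding construction only ensures that each residual is exact on $\mathcal P_1$. We now keep the residuals of [IM], which are exact on $\mathcal P_K$. For a weighted collocation loss, (4) becomes

$$\mathcal N[y]=\sum_{k,j=1}^KG_{kj}\,\delta_j[y(\cdot-\tau_k)]. \tag{9}$$

### 4.1 THE ORIGINAL LOSS AND A FIRST CORRECTION

The analysis in [IM] assigns the Radau truncation error to each of the $K$ partial integrals. That superconvergence holds for the integral over the whole window, but the interior integrals also enter the loss.

**Proposition 4.1.**

*i) Let $\tau_1,\dots,\tau_K$ be the Radau nodes with $\tau_K=1$. If $K\ge3$ and $2K-1$ is prime, the unweighted loss has order exactly $K$. The same holds if $\tau_0,\dots,\tau_K$ are the $K+1$ Radau nodes containing $0$ and $2K+1$ is prime.*

*ii) For any nodes, $G=\operatorname{diag}\big(\tau_j^{-1}\pi'(\tau_j)^{-2}\big)$ gives order at least $2K-1$.*

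Since $59$ and $61$ are prime, part i) covers $K=30$ under either convention for the LGR nodes.

*Proof.* i) Here $\beta=A$, so $(\beta\mathbf 1)_j=\tau_j$. The residuals vanish on $\mathcal P_K$, and translating $t^{K+1}$ changes it by an element of $\mathcal P_K$. Thus $p\ge K$ and

$$\mathcal N[t^{K+1}]=(K+1)\sum_{j=1}^K\tau_j\int_0^{\tau_j}\pi(t)\,dt. \tag{10}$$

Appendix B shows that this sum is nonzero.

ii) By (3), (9) and $\omega'(\tau_j)=\tau_j\pi'(\tau_j)$,

$$\mathcal N[y]=-\sum_j\frac{U(\tau_j)}{\pi'(\tau_j)}=-U[\tau_1,\dots,\tau_K],\qquad U(t)=y[\tau_0-t,\dots,\tau_K-t,0].$$

If $\deg y\le2K-1$, then $\deg U\le K-2$, and the divided difference vanishes. $\square$

### 4.2 QUADRATIC ORDER BY REWEIGHTING

We now place $B$ of the nodes in a cluster. The remaining nodes are arbitrary.

**Theorem 4.2.** *Let $2\le B\le K$ and $n=K-B$. Fix $\xi\in(0,1)$, distinct reals $s_1,\dots,s_B$, and distinct $\sigma_1,\dots,\sigma_n\in(0,1]\setminus\{\xi\}$. For every sufficiently small $\varepsilon>0$, there is a weighted collocation loss on the nodes*

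$$\xi+\varepsilon s_1,\ \dots,\ \xi+\varepsilon s_B,\quad \sigma_1,\ \dots,\ \sigma_n$$

*of order at least $B(n+3)-3$. For $B=\lfloor(K+3)/2\rfloor$, this bound is $\lfloor(K+3)^2/4\rfloor-3$.*

The nodes and weights do not depend on $h$, $f$ or the data. The idea is to find combinations of the residuals whose accuracies differ widely. Their cross terms can then cancel the defect while hardly affecting positivity.

*Proof.* Put $p=B(n+3)-3\ge K$, and number the cluster nodes first. All limits are taken as $\varepsilon\to0$, for functionals on the finite-dimensional space $\mathcal P_p$. Let $I_0y\in\mathcal P_K$ be the Hermite interpolant of $y$ with multiplicity $B$ at $\xi$ and multiplicity one at $0,\sigma_1,\dots,\sigma_n$.

**Step 1: a graded basis.** Let $\kappa(s)=\prod_j(s-s_j)$. Let $P_0,\dots,P_{B-1}$ be the monic orthogonal polynomials for the weights $\kappa'(s_j)^{-2}$ at the points $s_j$. We define a basis $(v_a)$ of $\mathbb R^K$, with a level $m_a$ for each vector.

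- For $0\le i<B$, the vector $v_i$ has entries $\varepsilon^{-i}P_i(s_j)\kappa'(s_j)^{-2}$ on the cluster and zero elsewhere. Its level is $m_i=B-1-i$.
- For each $\sigma_l$, take the corresponding coordinate vector, with level $0$.

Write

$$\lambda_a[y]=\sum_j(v_a)_j\,y(\tau_j),\qquad \eta_a[y]=\varepsilon^{-2m_a}\sum_j(v_a)_j\,\delta_j[y].$$

For the vector attached to $\sigma_l$, these converge to $y(\sigma_l)$ and $-(y-I_0y)'(\sigma_l)$. For the cluster vectors, Taylor expansion and orthogonality give

$$\lambda_i[y]\longrightarrow\|P_i\|^2\,y^{(i)}(\xi)/i!. \tag{11}$$

To find the limit of $\eta_i$, put $F(t)=t\prod_l(t-\sigma_l)\cdot y[\tau_0,\dots,\tau_K,t]$. By (3),

$$\eta_i[y]=-\varepsilon^{-m_i}\sum_{j=1}^B\frac{P_i(s_j)F(\xi+\varepsilon s_j)}{\kappa'(s_j)}.$$

The divided difference $\sum_jP_i(s_j)s_j^k/\kappa'(s_j)$ is $0$ for $k<m_i$ and $1$ for $k=m_i$. The polynomial $F$ converges to $(y-I_0y)/(t-\xi)^B$. Therefore

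$$\eta_i[y]\longrightarrow-\frac{(y-I_0y)^{(2B-1-i)}(\xi)}{(2B-1-i)!}. \tag{12}$$

Now define

$$E_{ab}[y]=\sum_k(v_a)_k\,\eta_b[y(\cdot-\tau_k)].$$

This is $\lambda_a$ applied to the polynomial $t\mapsto\eta_b[y(\cdot-t)]$, so it has a limit $E^0_{ab}$. All these functionals vanish on $\mathcal P_K$.

**Step 2: the functionals $E^0_{ab}$ with $m_a>m_b$ span the dual of $\mathcal P_p/\mathcal P_K$.** Suppose that they all vanish on some $y\in\mathcal P_p$. We must show that $y\in\mathcal P_K$. Put $w=y(\cdot-\xi)$ and

$$e_i=w^{(i)}-I_0w^{(i)},\qquad 0\le i\le B-2.$$

By (11), the limit of $\eta_b$ vanishes on $w^{(i)}$ whenever $m_b<m_i$. This covers the cluster indices $i+1,\dots,B-1$ and all the $\sigma_l$. With (12) and the interpolation conditions, we find that $e_i$ has

- a zero of multiplicity at least $2B-1-i$ at $\xi$,
- a zero of multiplicity at least $2$ at each $\sigma_l$,
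- a zero at $0$.

For $1\le i\le B-2$, the polynomial $e_i-e_{i-1}'$ belongs to $\mathcal P_K$. It vanishes at each $\sigma_l$, and to multiplicity at least $2B-1-i\ge B+1$ at $\xi$. These are at least $K+1$ zeros, so $e_i=e_{i-1}'$.

Thus $e_i=e_0^{(i)}$ for all $i\le B-2$. It follows that $e_0$ vanishes to multiplicity at least $2B-1$ at $\xi$, at least $B$ at each $\sigma_l$, and at least $B-1$ at $0$. The total is $B(n+3)-2=p+1$. Hence $e_0=0$, and $y\in\mathcal P_K$.

**Step 3: the weights.** Take $G=\sum_{a,b}V_{ab}v_av_b^T$, where

$$V_{aa}=\varepsilon^{-2m_a},\qquad V_{ab}=V_{ba}=u_{ab}\,\varepsilon^{-2m_b}\quad\text{if }m_a>m_b,$$

and all other entries are zero. Then (9) reads

$$\mathcal N=\sum_aE_{aa}+\sum_{m_a>m_b}u_{ab}\big(E_{ab}+\varepsilon^{2(m_a-m_b)}E_{ba}\big).$$

By Step 2, we can select pairs $(a,b)$ with $m_a>m_b$ whose limits $E^0_{ab}$ form a basis of the dual of $\mathcal P_p/\mathcal P_K$. Set the other $u_{ab}$ to zero. The condition that $\mathcal N$ vanish on $\mathcal P_p$ is now a square linear system. Its matrix has an invertible limit and its right side is bounded. For small $\varepsilon$, it therefore has a solution with $u_{ab}=O(1)$.

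The matrix $(\varepsilon^{m_a+m_b}V_{ab})$ has unit diagonal. Its nonzero off-diagonal entries are $u_{ab}\varepsilon^{m_a-m_b}=O(\varepsilon)$. So $V\succ0$ for small $\varepsilon$, and hence $G\succ0$. $\square$

Together, Theorems 3.2 and 4.2 show that the best order of a weighted collocation loss, over all nodes and weights, is proportional to $K^2$ up to constant factors.

## 5 EXTENSION TO UNIFORMLY SAMPLED DATA

Both constructions above use nodes at very different scales. This is not necessary for quadratic order.

**Proposition 5.1.** *Let $K$ be divisible by $4$. There is a window loss of order $K^2/2$ that uses $K$ out of $K^2/4+1$ consecutive points of a uniform grid. It is a convex combination of squared differences between $f$ and consistent difference quotients. In units of the grid step, the absolute coefficients of each quotient sum to $O(K^3)$.*

*Proof.* Put $n=K/2$ and $M=n^2$. Take the nodes

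$$S_-=\{1-n,\dots,-1,0\},\qquad S_+=\{1,\ n+1,\ \dots,\ (n-1)n+1\}.$$

Each integer in $[1,M]$ is uniquely $a-b$ with $a\in S_+$ and $b\in S_-$. The classical central difference formula

$$y'(0)\approx\sum_{0<|d|\le M}c_d\,y(d),\qquad c_d=\frac{(-1)^{d+1}\gamma_{|d|}}d,\qquad\gamma_d=\frac{M!^2}{(M+d)!\,(M-d)!},$$

has degree of exactness $2M$. Define

$$g_a=\sum_{b\in S_-}(a-b)c_{a-b},\qquad \mu_b=\sum_{a\in S_+}(a-b)c_{a-b},\qquad g_b=1/K.$$

Exactness for $y=t$ gives $\sum_ag_a=\sum_b\mu_b=1/2$. Since $a$ is odd, $n$ is even and $\gamma_d$ decreases, we have $g_a\ge\gamma_a-\gamma_{a+1}>0$. Thus the $K$ weights $g_k$ are positive and sum to one. Set

$$\begin{aligned}
Q_a[y]&=g_a^{-1}\sum_{b\in S_-}c_{b-a}\big(y(b)-y(a)\big),\\
Q_b[y]&=g_b^{-1}\Big(\sum_{a\in S_+}c_{a-b}\big(y(a)-y(b)\big)+(g_b-\mu_b)\big(y(b+1)-y(b)\big)\Big).
\end{aligned}$$

Each $b+1$ is a node, and each $Q_k[y]$ equals $y'(k)$ for $y\in\mathcal P_1$. Take the residuals $\sqrt{g_k}\,(Q_k[y]-y'(k))$. The forward differences cancel in (4), because $\sum_b(g_b-\mu_b)=0$. What remains is

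$$\mathcal N[y]=\sum_{0<|d|\le M}c_d\,y(d)-y'(0),$$

so the order is $2M=K^2/2$. Finally, $|c_d|\le1$, $|\mu_b|\le n$, and

$$\frac{|c_{b-a}|}{g_a}\le\frac{\gamma_a}{\gamma_a-\gamma_{a+1}}=\frac{M+a+1}{2a+1}\le M.$$

These inequalities give the bound on the coefficients. $\square$

## 6 LIMITATIONS AND FURTHER WORK

The results concern exact data, fixed $K$ and $h\to0$. We do not bound the conditioning of the losses in Theorems 3.2 and 4.2, and their clustered nodes can be expected to amplify noise. We make no claim that they outperform [IM] on noisy data. On a finite horizon without a taper, the boundary term in (5) may dominate.

The upper bound applies to losses of the form (1). It does not cover losses whose nodes vary between windows, that read additional state values, or that use derivatives of $f$ in their residuals.

Two questions remain open. For weighted collocation we determine the growth rate $K^2$ but not its constant. We also do not know the best order obtainable by reweighting at the LGR nodes themselves.

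## 7 CONCLUSION

Averaging a least-squares loss over window positions produces a formula on the differences of its nodes. For noiseless data over long horizons and $K\ge3$, this raises the optimal order with $K$ evaluations per window to exactly $2K(K-1)$. The collocation residuals of integral matching reach this order up to a constant factor, once their nodes and weights are chosen for identification.

## REFERENCES

[IM] *ODE Parameter Identification: An Integral Matching Approach.* Manuscript.

G. Dahlquist. Convergence and stability in the numerical integration of ordinary differential equations. *Math. Scand.* 4, 1956.

I. Dattner and C. Klaassen. Optimal rate of direct estimators in systems of ordinary differential equations linear in functions of the parameters. *Electron. J. Stat.* 9, 2015.

Q. Du, Y. Gu, H. Yang and C. Zhou. The discovery of dynamics via linear multistep methods and deep learning: error estimation. *SIAM J. Numer. Anal.* 60, 2022.

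R. Keller and Q. Du. Discovery of dynamics using linear multistep methods. *SIAM J. Numer. Anal.* 59, 2021.

A. Krishnapriyan, A. Queiruga, N. B. Erichson and M. Mahoney. Learning continuous models for continuous physics. arXiv:2202.08494, 2022.

D. Messenger and D. Bortz. Asymptotic consistency of the WSINDy algorithm in the limit of continuum data. arXiv:2211.16000, 2022.

A. Moffet. Minimum-redundancy linear arrays. *IEEE Trans. Antennas Propag.* 16, 1968.

P. Pal and P. P. Vaidyanathan. Nested arrays: a novel approach to array processing with enhanced degrees of freedom. *IEEE Trans. Signal Process.* 58, 2010.

A. Quaglino, M. Gallieri, J. Masci and J. Koutník. SNODE: spectral discretization of neural ODEs for system identification. *ICLR*, 2020.

V. Thomée and B. Wendroff. Convergence estimates for Galerkin methods for variable coefficient initial value problems. *SIAM J. Numer. Anal.* 11, 1974.

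J. Varah. A spline least squares method for numerical parameter estimation in differential equations. *SIAM J. Sci. Stat. Comput.* 3, 1982.

A. Zhu, P. Jin, B. Zhu and Y. Tang. On numerical integration in neural ordinary differential equations. *ICML*, 2022.

SUPPLEMENTARY MATERIALS

## A PROOF OF POSITIVE DEFINITENESS

We prove Lemma 3.3 by induction. The function $\zeta/\Omega(\zeta)^2$ is odd, so its residues at $z$ and $-z$ agree.

For the nodes $\{0,1\}$ we have $\Omega=\zeta(\zeta^2-1)$, $g(0)=1$ and $g(\pm1)=1/4$. The two diagonal entries of $G$ agree and sum to $g(0)$. Thus

$$G=\begin{pmatrix}1/2&1/4\\1/4&1/2\end{pmatrix}\succ0.$$

Suppose that $\tau_1,\dots,\tau_n$ is a Sidon set with $G\succ0$, where $n\ge2$, and that the set is $\{0,1\}$ if $n=2$. Its polynomial $\Omega$ has degree $m=n(n-1)+1$. Add a node $R$ and let $R\to+\infty$. The enlarged set is Sidon for large $R$, with polynomial

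$$\Omega_R(\zeta)=\Omega(\zeta)\prod_{j=1}^n\big(\zeta^2-(R-\tau_j)^2\big).$$

Let $\hat G$ be its matrix, multiplied by $R^{4n}$. We estimate the three blocks of $\hat G$.

**New off-diagonal entries.** We have $\Omega_R'(R-\tau_j)\sim R^m(2R)^n\prod_{l\ne j}(\tau_l-\tau_j)$. Hence

$$\hat G_{j,n+1}=R^{2n-2m}(b_j+o(1)),\qquad b_j=4^{-n}\prod_{l\ne j}(\tau_l-\tau_j)^{-2}.$$

**Old block.** The holomorphic factor $R^{4n}\Omega^2/\Omega_R^2$ tends to $1$ uniformly on compact sets. So the contributions of the old differences converge to $G$.

By (7), the $j$th diagonal entry has one further term, which is minus the residue of $R^{4n}\zeta/\Omega_R^2$ at $R-\tau_j$. Integration over a circle of small fixed radius bounds it by $O(R^{2n-2m+1})$. This tends to zero because $m-n=(n-1)^2\ge1$. The old block is therefore $G+o(1)$.

**New diagonal entry.** By (7) and oddness, $\hat G_{n+1,n+1}$ is minus the sum of the residues of $R^{4n}\zeta/\Omega_R^2$ inside the circle $|\zeta-R|=R/2$. Substitute $\zeta=Ru$ in the contour integral. Uniform convergence on $|u-1|=1/2$ gives

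$$\begin{aligned}
R^{2m-2}\hat G_{n+1,n+1}\longrightarrow{}&-\operatorname*{Res}_{u=1}\frac{u^{1-2m}}{(u^2-1)^{2n}}\\
={}&-\frac12\operatorname*{Res}_{v=1}\frac{v^{-m}}{(v-1)^{2n}}=\frac12\binom{m+2n-2}{2n-1}.
\end{aligned}$$

**Schur complement.** Since $4n-2m-2=-2(n-1)(n-2)$, the Schur complement of the old block equals

$$R^{2-2m}\left[\frac12\binom{m+2n-2}{2n-1}-R^{-2(n-1)(n-2)}\,b^TG^{-1}b+o(1)\right].$$

For $n\ge3$, the second term in the bracket tends to zero. For $n=2$, we have $b=(1/16,1/16)^T$, and the bracket tends to $5-1/96$. In both cases the limit is positive, so $\hat G\succ0$ for large $R$. $\square$

## B PROOF THAT THE LGR LOSS HAS ORDER $K$

We show that the sum in (10) is nonzero. By the standard expansion of the shifted Jacobi polynomials, $\pi$ is proportional to $\sum_{i=0}^Ka_it^i$, where

$$a_i=(-1)^i\binom Ki\binom{K+i-1}{i}\qquad\text{or}\qquad a_i=(-1)^i\binom Ki\binom{K+i+1}{K}$$

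under the first and second conventions of Proposition 4.1. Let $\nu$ be the prime $2K-1$ or $2K+1$, respectively. In both cases $\nu>K+1$. Moreover $\nu$ divides $a_K$ exactly once and does not divide $a_{K-1}$.

Extend the $\nu$-adic valuation to the field generated by the nodes. By the Newton polygon, exactly one node $\tau_*$ has valuation $-1$, and the others have nonnegative valuation.

The polynomial $\Pi(t)=\sum_ia_it^{i+1}/(i+1)$ has $\nu$-integral coefficients. Modulo elements of positive valuation, the equation $\pi(\tau_*)=0$ gives $a_K\tau_*\equiv-a_{K-1}$. Hence

$$\frac{\Pi(\tau_*)}{\tau_*^K}\equiv\frac{a_K\tau_*}{K+1}+\frac{a_{K-1}}K\equiv\frac{a_{K-1}}{K(K+1)},$$

which is a unit. So $\tau_*\Pi(\tau_*)$ has valuation $-K-1$, while every other term of $\sum_j\tau_j\Pi(\tau_j)$ has nonnegative valuation. This sum is therefore nonzero, and (10) is a nonzero multiple of it. $\square$
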